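# Exponential concentration of quantum kernels from Pauli moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum kernel methods can only learn when kernel values vary enough to be resolved by measurement. Thanasilp, Wang, Cerezo and Holmes proved that an expressive data embedding forces both the fidelity kernel and the projected kernel to concentrate. Here we give a short, self-contained proof of their theorem. In Pauli coordinates, both cases follow from one symmetry: a random unitary shares the purity of a state equally among uncorrelated Pauli strings. No Haar integration formula or SWAP trick is needed. The proof keeps all constants and also covers mixed initial states. The same coordinates give the companion bounds for entanglement, global measurements and noise. For noise, an induction on the number of qubits replaces the tensorization theorem quoted in the original proof.

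## I. Introduction

A quantum kernel method encodes each input into a quantum state and trains a classical model on the similarities between these states [2, 3]. The similarities must be estimated from finitely many measurements. If nearly all of them are exponentially close to one value, polynomially many shots cannot tell them apart.

Thanasilp, Wang, Cerezo and Holmes [1] traced this exponential concentration to four sources. Their main theorem, Theorem 1 of Ref. [1], applies to an arbitrary unitary embedding. It bounds the fluctuations of the kernel by the distance between the encoded states and a 2-design. Its proof treats the two standard kernels by separate calculations. For the fidelity kernel it expands a two-copy trace and estimates the cross terms. For the projected kernel it recenters the reduced states, applies the SWAP trick, undoes it, and applies it again to evaluate a Haar integral. Both calculations quote the second-moment formula for Haar-random pure states.

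Here we show that a few lines suffice once a state is described by its Pauli expectation values. The fidelity kernel is an inner product of two such vectors, and the projected kernel depends on only $3n$ of their entries. All that is needed about Haar-random states is that these entries are uncorrelated and small. We prove this by symmetry, following an idea of Müller, Dahlsten and Vedral [6].

We also prove the other three concentration bounds of Ref. [1], as summarized in Table I. The proof of the main theorem is in Appendix B and does not depend on them. Appendix A credits the ingredients and compares the proofs with earlier work.

| Source | Result | Tools in Ref. [1] | Tools here |
|---|---|---|---|
| Expressivity | Theorem 1 | Haar moment formula, SWAP trick, partial traces | Symmetry of Pauli strings |
| Entanglement | Theorem 2 | Quantum Pinsker inequality | $\operatorname{artanh}t\ge t$ |
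| Global measurements | Proposition 1 | Two-copy integrals | Moments of $\cos^2$ |
| Noise | Theorem 3 | Tensorized Rényi contraction, quoted from Ref. [5] | Cauchy–Schwarz, Hölder, induction |

**Table I. Summary of the proofs.** Every bound is obtained with the original constant or a smaller one.

## II. Results

### A. Framework

We work with $n$ qubits and write $d=2^n$. An input $x$ is encoded as $\rho(x)=U(x)\rho_0U^\dagger(x)$, where the embedding $U$ and the initial state $\rho_0$ are arbitrary. The fidelity and projected quantum kernels are

$$
\kappa^{FQ}(x,x')=\operatorname{Tr}[\rho(x)\rho(x')],\qquad
\kappa^{PQ}(x,x')=\exp\Big(-\gamma\sum_{k=1}^n\|\rho_k(x)-\rho_k(x')\|_2^2\Big).
$$

Here $\gamma>0$, $\rho_k$ is the reduced state on qubit $k$, and $\|\cdot\|_p$ is the Schatten $p$-norm. Entropies are measured in bits.

### B. Kernels in Pauli coordinates

For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$, let $|P|$ be its number of non-identity factors, and put $r_P=\operatorname{Tr}[P\rho]$. The strings form an orthogonal basis, so Parseval's identity gives

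$$
\sum_P r_P^2=d\operatorname{Tr}[\rho^2]\le d,\qquad r_{\mathbb 1}=1. \tag{1}
$$

The $3n$ coordinates with $|P|=1$ make up the Bloch vectors $v_1,\dots,v_n$ of the individual qubits. Primes denote quantities belonging to $x'$. Since $\|\rho_k-\rho_k'\|_2^2=\frac12|v_k-v_k'|^2$ and $1-e^{-t}\le t$, we have

$$
0\le 1-\kappa^{PQ}\le\frac\gamma2\sum_{k=1}^n|v_k-v_k'|^2=\frac\gamma2\sum_{|P|=1}(r_P-r_P')^2. \tag{2}
$$

### C. Sources of exponential concentration

The four bounds below are due to Ref. [1]. Our contribution is their proofs, which are given in the appendices.

#### 1. Expressivity-induced concentration

Expressivity compares two copies of an encoded state with two copies of a Haar-rotated state. Define

$$
M=\mathbb E_x\big[\rho(x)^{\otimes2}\big],\qquad
H=\mathbb E_{V\sim\mathrm{Haar}}\big[(V\rho_0V^\dagger)^{\otimes2}\big],\qquad
\varepsilon=\|H-M\|_1 .
$$

This $\varepsilon$ is the measure $\varepsilon_{\mathbb U_x}=\|\mathcal A_{\mathbb U_x}(\rho_0)\|_1$ of Ref. [1].

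**Theorem 1 (Expressivity-induced concentration).** *Let $x$ and $x'$ be independent samples from the same distribution. For every $\delta>0$,*

$$
\Pr_{x,x'}\big[\,|\kappa(x,x')-\mathbb E\kappa|\ge\delta\,\big]\le\frac{G_n(\varepsilon)}{\delta^2},
$$

*with the following values of $G_n$.*

1. *For $\kappa=\kappa^{FQ}$,*
$$
G_n(\varepsilon)=\beta_{\rm Haar}+\varepsilon\big(\varepsilon+2\sqrt{\beta_{\rm Haar}}\big),\qquad \beta_{\rm Haar}=\frac1{2^{n-1}(2^n+1)}.
$$
2. *For $\kappa=\kappa^{PQ}$,*
$$
G_n(\varepsilon)=4\gamma n\big(\tilde\beta_{\rm Haar}+\varepsilon\big),\qquad \tilde\beta_{\rm Haar}=\frac3{2^{n+1}+2}.
$$

Thus both kernels concentrate exponentially when $\varepsilon$ is exponentially small. The reason can be read from Eq. (1). The $d^2-1$ non-identity strings share a total squared weight of at most $d-1$. A Haar-random unitary favors none of them, so each receives at most $1/(d+1)$ on average.

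#### 2. Entanglement-induced concentration

A qubit that is strongly entangled with the others has a short Bloch vector. By Eq. (2), short Bloch vectors push the projected kernel towards 1.

**Theorem 2 (Entanglement-induced concentration).** *Let $S(\cdot\|\cdot)$ be the quantum relative entropy. For all $x,x'$,*

$$
|1-\kappa^{PQ}(x,x')|\le(2\ln2)\,\gamma\,\Gamma_s,\qquad
\Gamma_s=\sum_{k=1}^n\Big[\sqrt{S(\rho_k(x)\|I/2)}+\sqrt{S(\rho_k(x')\|I/2)}\Big]^2 .
$$

#### 3. Global-measurement-induced concentration

The fidelity kernel can concentrate without entanglement, because single-qubit overlaps multiply. The next statement is Proposition 3 of Ref. [1].

**Proposition 1 (Global-measurement-induced concentration).** *Let $\rho_0=|0\rangle\langle0|^{\otimes n}$, and let $U(x)$ rotate qubit $k$ by the angle $x_k$ about the $y$-axis. If all components of $x$ and $x'$ are independent and uniform on $[-\pi,\pi]$, then*

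$$
\Pr_{x,x'}\big[\,|\kappa^{FQ}(x,x')-2^{-n}|\ge\delta\,\big]\le\frac{(3/8)^n}{\delta^2}.
$$

#### 4. Noise-induced concentration

Let $\mathcal N=\mathcal N_1\otimes\dots\otimes\mathcal N_n$ be a product of unital qubit channels with $\mathcal N_j(\sigma)=q_\sigma\sigma$ for $\sigma\in\{X,Y,Z\}$. Set $q=\max_\sigma|q_\sigma|<1$. An embedding with $L$ unitary layers $\mathcal U_l(x)$ now prepares

$$
\tilde\rho(x)=\mathcal N\circ\mathcal U_L(x)\circ\mathcal N\circ\dots\circ\mathcal U_1(x)\circ\mathcal N(\rho_0).
$$

We write $\tilde\kappa$ for the kernels of these states. We also write $S_2(\rho)=\log_2(d\operatorname{Tr}[\rho^2])$, which is the sandwiched 2-Rényi relative entropy $S_2(\rho\|\mathbb 1/d)$.

**Theorem 3 (Noise-induced concentration).** *For all $x,x'$,*

$$
\begin{aligned}
|\tilde\kappa^{FQ}(x,x')-2^{-n}|&\le q^{2L+1}\,\|\rho_0-\mathbb 1/d\|_2,\\
|\tilde\kappa^{PQ}(x,x')-1|&\le(8\ln2)\,\gamma n\,q^{b(L+1)}S_2(\rho_0),\\
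\|\tilde\rho(x)-\mathbb 1/d\|_2&\le q^{L+1}\,\|\rho_0-\mathbb 1/d\|_2,
\end{aligned}
$$

*where $b=1/(2\ln2)$.*

The difficulty lies in the second bound, which asks for $S_2$ to decay at a rate independent of $n$. We show that depolarizing noise with $q=1/2$ at least halves $S_2$. Hölder's inequality and iteration then cover every other noise strength.

## III. Discussion

Theorem 1 rests on two facts about a Haar-rotated state: its purity is at most 1, and its distribution is unitarily invariant. Since the argument never uses the rank of $\rho_0$, it dispenses with the pure-state assumption made in the original proof.

The shorter arguments also lose less. For the projected kernel they give $3\gamma n\big(\frac1{2^n+1}+\varepsilon\big)$ in Theorem 1, $\ln2$ in place of $2\ln2$ in Theorem 2, and $2$ in place of $8\ln2$ in Theorem 3. We have not tried to optimize these constants. We also do not revisit the results of Ref. [1] on shot noise and kernel alignment.

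## References

[1] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration in quantum kernel methods, Nat. Commun. **15**, 5200 (2024), arXiv:2208.11060.

[2] V. Havlíček *et al.*, Supervised learning with quantum-enhanced feature spaces, Nature **567**, 209 (2019).

[3] H.-Y. Huang *et al.*, Power of data in quantum machine learning, Nat. Commun. **12**, 2631 (2021).

[4] J. M. Kübler, S. Buchholz and B. Schölkopf, The inductive bias of quantum kernels, arXiv:2106.03747.

[5] C. Hirche, C. Rouzé and D. Stilck França, On contraction coefficients, partial orders and approximation of capacities for quantum channels, arXiv:2011.05949.

[6] M. P. Müller, O. C. O. Dahlsten and V. Vedral, Unifying typical entanglement and coin tossing: on randomization in probabilistic theories, arXiv:1107.6029.

[7] S. Sim, P. D. Johnson and A. Aspuru-Guzik, Expressibility and entangling capability of parameterized quantum circuits for hybrid quantum-classical algorithms, arXiv:1905.10876.

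[8] Z. Holmes, K. Sharma, M. Cerezo and P. J. Coles, Connecting ansatz expressibility to gradient magnitudes and barren plateaus, PRX Quantum **3**, 010313 (2022).

[9] J. Tanner, C.-F. Kam and J. Wang, Non-variational supervised quantum kernel methods: a review, arXiv:2604.07896.

[10] P. Kairon, J. Jäger and R. V. Krems, Equivalence between exponential concentration in quantum machine learning kernels and barren plateaus in variational algorithms, arXiv:2501.07433.

[11] C. Dankert, R. Cleve, J. Emerson and E. Livine, Exact and approximate unitary 2-designs and their application to fidelity estimation, Phys. Rev. A **80**, 012304 (2009).

[12] S. Wang *et al.*, Noise-induced barren plateaus in variational quantum algorithms, Nat. Commun. **12**, 6961 (2021).

[13] A. Montanaro and T. J. Osborne, Quantum boolean functions, arXiv:0810.2435.

[14] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier **20**, 335 (1970).

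[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[16] P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, Ann. Appl. Probab. **6**, 695 (1996).

[17] A. Müller-Hermes and D. Stilck França, Sandwiched Rényi convergence for quantum evolutions, arXiv:1607.00041.

[18] L. Gao and L. Wang, Quantum entropy contraction and factorization from hypercontractivity, arXiv:2609.20753.

# Appendix

## Appendix A: Related work

### 1. Concentration of quantum kernels

Kernel concentration was observed in Refs. [3, 4]. The general bounds are those of Ref. [1], which uses the expressivity measure of Refs. [7, 8]. Ref. [9] surveys later developments. Ref. [10] transfers variance bounds from variational circuits to fidelity kernels, taking the circuit bound as a hypothesis. We know of no later proof of both parts of Theorem 1.

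### 2. Second moments of random states

The closest argument for the fidelity kernel is that of Sim, Johnson and Aspuru-Guzik [7]. They use the frame-potential identity $\mathbb E[(\kappa^{FQ})^2]=\operatorname{Tr}[M^2]$, as do Ref. [1] and our proof. For pure states they obtain $\operatorname{Tr}[M^2]=\beta_{\rm Haar}+\|H-M\|_2^2$, which implies, and slightly sharpens, that case of Theorem 1. Their derivation quotes the representation-theoretic fact that $H$ is the normalized projector onto the symmetric subspace. It does not address mixed states or the projected kernel.

Our Supplemental Lemma 1 combines two known ideas. Müller, Dahlsten and Vedral [6, Sec. II F] shared purity equally among Pauli strings to compute the average purity of a subsystem. The cancellation of cross terms is the usual Pauli twirl [11]. We observe that these two ideas supply everything that either part of Theorem 1 needs.

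### 3. Contraction under local noise

The 2-norm estimate in Theorem 3 follows Refs. [1, 12]. For the decay of $S_2$, Ref. [1] invokes Corollary 5.6 of Ref. [5]. We prove this decay directly.

Supplemental Lemma 2 is a weak form of the quantum hypercontractive inequality of Montanaro and Osborne [13], who obtain 3 in place of 4. The weak form can be proved by adapting the textbook induction for Bonami's lemma [14, 15]. Passing from hypercontractivity to entropy decay, and interpolating from a single noise strength, are established strategies [16–18]. In the present case they reduce to Cauchy–Schwarz and the scalar Hölder inequality.

None of the results mentioned in this appendix is assumed below.

## Appendix B: Proof of Theorem 1: Expressivity-induced concentration

**Supplemental Lemma 1.** *Let $\rho=V\rho_0V^\dagger$ with $V$ Haar random. Then $\mathbb E[r_Pr_Q]=0$ for $P\ne Q$, and $\mathbb E[r_P^2]\le1/(d+1)$ for $P\neq\mathbb 1$.*

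*Proof.* Conjugation by a fixed unitary preserves the distribution of $\rho$. If $P\ne Q$, take a qubit on which they differ and a Pauli operator on that qubit that anticommutes with exactly one of them. Conjugating by it reverses the sign of $r_Pr_Q$, so the mean is zero.

Each of the $d^2-1$ non-identity strings has eigenvalues $\pm1$ with equal multiplicities. They are therefore unitarily conjugate and have the same $\mathbb E[r_P^2]$. By Eq. (1), this common value is at most $(d-1)/(d^2-1)$. ∎

*Proof of Theorem 1.* By Chebyshev's inequality, it suffices to show that $\operatorname{Var}[\kappa]\le G_n(\varepsilon)$.

**Fidelity quantum kernel.** Parseval's identity on $2n$ qubits and the lemma give

$$
\|H\|_2^2=\frac1{d^2}\sum_{P,Q}\big(\mathbb E_{\rm Haar}[r_Pr_Q]\big)^2\le\frac1{d^2}\Big(1+\frac{d^2-1}{(d+1)^2}\Big)=\frac2{d(d+1)}=\beta_{\rm Haar}.
$$

Since $(\kappa^{FQ})^2=\operatorname{Tr}[\rho(x)^{\otimes2}\rho(x')^{\otimes2}]$ and $x,x'$ are independent,

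$$
\operatorname{Var}[\kappa^{FQ}]\le\mathbb E\big[(\kappa^{FQ})^2\big]=\|M\|_2^2\le\big(\sqrt{\beta_{\rm Haar}}+\varepsilon\big)^2=G_n(\varepsilon),
$$

where the second inequality is the triangle inequality with $\|M-H\|_2\le\|M-H\|_1$.

**Projected quantum kernel.** For $P\ne\mathbb 1$, the lemma and $\|P\otimes P\|_\infty=1$ give

$$
\operatorname{Var}_x[r_P]\le\operatorname{Tr}[M(P\otimes P)]\le\operatorname{Tr}[H(P\otimes P)]+\varepsilon\le\frac1{d+1}+\varepsilon .
$$

The variable $1-\kappa^{PQ}$ lies in $[0,1]$, so its variance is at most its mean. Averaging Eq. (2) with $\mathbb E[(r_P-r_P')^2]=2\operatorname{Var}_x[r_P]$, we obtain

$$
\operatorname{Var}[\kappa^{PQ}]\le\gamma\sum_{|P|=1}\operatorname{Var}_x[r_P]\le3\gamma n\Big(\frac1{d+1}+\varepsilon\Big)=\gamma n\big(2\tilde\beta_{\rm Haar}+3\varepsilon\big)\le G_n(\varepsilon).\qquad∎
$$

## Appendix C: Proof of Theorem 2: Entanglement-induced concentration

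*Proof.* The state $\rho_k$ has eigenvalues $(1\pm|v_k|)/2$. Hence

$$
(\ln2)\,S(\rho_k\|I/2)=\sum_\pm\frac{1\pm|v_k|}2\ln(1\pm|v_k|)=\int_0^{|v_k|}\operatorname{artanh}t\,dt\ge\frac{|v_k|^2}2 .
$$

Eq. (2) then gives $|1-\kappa^{PQ}|\le\frac\gamma2\sum_k(|v_k|+|v_k'|)^2\le(\ln2)\,\gamma\,\Gamma_s$. ∎

## Appendix D: Proof of Proposition 1: Global-measurement-induced concentration

*Proof.* The kernel equals $\prod_k\cos^2\frac{x_k-x_k'}2$. The differences $x_k-x_k'$ are independent and uniform modulo $2\pi$, so each factor has mean $1/2$ and second moment $3/8$. The kernel therefore has mean $2^{-n}$ and variance at most $(3/8)^n$. Chebyshev's inequality gives the claim. ∎

## Appendix E: Proof of Theorem 3: Noise-induced concentration

Let $\tau$ denote the trace divided by the dimension. We first bound a fourth moment and then deduce the decay of $S_2$.

**Supplemental Lemma 2.** *If $F=\sum_Pf_PP$ with real coefficients, then $\sqrt{\tau(F^4)}\le\sum_P4^{|P|}f_P^2$.*

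*Proof.* We use induction on $n$, the case $n=0$ being an equality. Write $F=\sum_\sigma\sigma\otimes F_\sigma$ with $\sigma\in\{I,X,Y,Z\}$, and put $u_\sigma=\tau(F_\sigma^4)^{1/4}$. For Hermitian matrices, two rounds of Cauchy–Schwarz give

$$
|\tau(ABCD)|^4\le\tau(A^2B^2)^2\,\tau(C^2D^2)^2\le\tau(A^4)\tau(B^4)\tau(C^4)\tau(D^4).
$$

A product of four single-qubit Pauli operators is traceless unless the factors are all equal, form two equal pairs, or are all different. In those cases its normalized trace has modulus 1. Expanding $F^4$ therefore gives

$$
\tau(F^4)\le\sum_\sigma u_\sigma^4+6\sum_{\sigma<\sigma'}u_\sigma^2u_{\sigma'}^2+24\,u_Iu_Xu_Yu_Z .
$$

Put $a=u_I^2$ and $c=u_X^2+u_Y^2+u_Z^2$. The two sums total at most $a^2+6ac+3c^2$. By the arithmetic–geometric mean inequality, the last term is at most

$$
24\sqrt a\,(c/3)^{3/2}\le6\sqrt{ac^3}\le ac+9c^2 .
$$

Thus $\tau(F^4)\le a^2+7ac+12c^2\le(a+4c)^2$. Applying the induction hypothesis to each $F_\sigma$ gives $a+4c\le\sum_P4^{|P|}f_P^2$. ∎

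**Supplemental Lemma 3.** *Every state $\rho$ satisfies $S_2(\mathcal N(\rho))\le q^bS_2(\rho)$, where $b=1/(2\ln2)$.*

*Proof.* Put $W(t)=\sum_Pt^{|P|}r_P^2$, which is at least 1 for $t\ge0$. Let $\mathcal D_q$ be the product depolarizing channel, which multiplies $r_P$ by $q^{|P|}$. The channel $\mathcal N$ multiplies $r_P$ by a number of modulus at most $q^{|P|}$. By Eq. (1),

$$
S_2(\mathcal N(\rho))\le S_2(\mathcal D_q(\rho))=\log_2W(q^2),\qquad S_2(\rho)=\log_2W(1).
$$

It thus suffices to treat $\mathcal D_q$.

Take $F=\sum_P4^{-|P|}r_PP$. Then

$$
W(\tfrac14)^2=\big(\operatorname{Tr}[\rho F]\big)^2\le\operatorname{Tr}[\rho F^2]\le\sqrt{d\operatorname{Tr}[\rho^2]}\,\sqrt{\tau(F^4)}\le\sqrt{W(1)}\;W(\tfrac14),
$$

where the first two inequalities are Cauchy–Schwarz and the third is Supplemental Lemma 2. Hence $W(\frac14)\le\sqrt{W(1)}$.

For $q=2^{-\lambda}$ with $0\le\lambda\le1$, Hölder's inequality for sums gives

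$$
W(q^2)\le W(1)^{1-\lambda}\,W(\tfrac14)^\lambda\le W(1)^{1-\lambda/2}.
$$

Since $1-\lambda/2\le e^{-\lambda/2}=q^b$, the claim holds for all states when $q\ge1/2$. For $0<q<1/2$, choose an integer $m$ with $q^{1/m}\ge1/2$ and apply this case $m$ times, using $\mathcal D_q=(\mathcal D_{q^{1/m}})^m$. For $q=0$ both sides vanish. ∎

*Proof of Theorem 3.* Unitary layers preserve $\|\rho-\mathbb 1/d\|_2^2=d^{-1}\sum_{P\ne\mathbb 1}r_P^2$. Each of the $L+1$ noise layers multiplies it by at most $q^2$. This proves the bound on the state.

**Fidelity quantum kernel.** By Cauchy–Schwarz,

$$
|\tilde\kappa^{FQ}-1/d|=\big|\operatorname{Tr}\big[(\tilde\rho(x)-\mathbb 1/d)(\tilde\rho(x')-\mathbb 1/d)\big]\big|\le q^{2L+2}\|\rho_0-\mathbb 1/d\|_2^2 .
$$

The stated bound follows because $q\,\|\rho_0-\mathbb 1/d\|_2\le1$.

**Projected quantum kernel.** Each Bloch vector of $\tilde\rho(x)$ satisfies

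$$
|v_k|^2\le\log_2(1+|v_k|^2)\le S_2(\tilde\rho(x))\le q^{b(L+1)}S_2(\rho_0).
$$

The first inequality uses $|v_k|\le1$, and the second keeps only four terms of the sum in Eq. (1). The third uses Supplemental Lemma 3 at each noise layer and the unitary invariance of $S_2$. The same bound holds for $x'$, so Eq. (2) gives

$$
|1-\tilde\kappa^{PQ}|\le\gamma\sum_{k=1}^n\big(|v_k|^2+|v_k'|^2\big)\le2\gamma n\,q^{b(L+1)}S_2(\rho_0).
$$

As $2<8\ln2$, the theorem follows. ∎
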